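\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Reg}{\mathcal{R}_T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Consensus Free Regret Analysis of Online Push-Sum\\ over Single-sided Trust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Push-Sum (OPS) lets users learn together over a directed network with no central server. He, Tan, Tang, Qiu and Liu bounded its regret by following the network average and estimating how far each local model strays from it. That estimate rests on the geometric convergence of products of stochastic matrices. In this paper, we prove their regret theorem with no consensus estimate at all. We weight each node's squared distance to the optimum by its push-sum weight. By Cauchy--Schwarz, communication cannot increase the sum of these terms, so the textbook analysis of online gradient descent applies to the whole network at once. The proof takes about a page, improves the constants, and also covers periodic networks, where consensus can fail. We also show that the originally printed step size lacks a factor $\sqrt T$ in one term, and we bound the regret both with and without that factor.
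\end{abstract}

\section{Introduction}

In federated learning over a social network, a user may be willing to send its model to someone who sends nothing back. He et al.~\cite{he} proposed the Online Push-Sum (OPS) algorithm for this situation. Their main theorem \cite[Theorem 2]{he} bounds the regret of $n$ nodes over $T$ rounds by
\begin{equation}\label{eq:target}
\mathcal O\Big(nGR\sqrt T+\sigma R\big(1+\sqrt{nC_2}\big)\sqrt{nT}\Big).
\end{equation}
Here $G$ bounds the mean gradients, $\sigma^2$ their variance, and $R$ the distance to the optimum. Both $C_2$ and the constant hidden in the first term depend on the network.

Their proof, like the other analyses of push-sum gradient methods that we know, splits the error into that of an averaged model and a consensus error. This has two costs: (1) it needs a theorem on the geometric mixing of stochastic matrices; (2) it must unroll the iteration, compare ratios of matrix powers, and bound the resulting convolution. In \cite{he} these steps take four lemmas, two of them imported. Yet the regret charges each loss only at the model of the node that receives it. So we ask: \emph{can the regret be bounded without showing that the nodes agree?}

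It can, by means of the potential
\begin{equation}\label{eq:potential}
\Phi_t:=\sum_{i=1}^n\omega_t^{(i)}\big\|\x_t^{(i)}-\x^*\big\|^2,
\end{equation}
where $\x_t^{(i)}$ and $\omega_t^{(i)}$ are the model and the push-sum weight of node $i$. The resulting proof has the following features:
\begin{itemize}
\item It telescopes a single one-round inequality. No averaged model, consensus error or mixing estimate appears.
\item Connectivity is used only to keep the weights away from zero, which we prove in a few lines.
\item It retains the variance reduction due to communication. It yields \eqref{eq:target} and also the explicit bound for every step size \cite[Theorem 4]{he}, with smaller constants.
\end{itemize}

\paragraph{Notation}
\begin{itemize}
\item Node indices $i,j,k$ range over $[n]=\{1,\dots,n\}$. Rounds are numbered $t=0,\dots,T-1$, as in the algorithm of \cite{he}.
\item $\E_t$ is the expectation conditional on all samples drawn before round $t$.
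\item $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.
\end{itemize}

\section{Related Work}

Push-sum is due to Kempe, Dobra and Gehrke \cite{kempe} and was brought into optimization in \cite{tsianos,no}. The analysis in \cite{he} combines the consensus estimates of Nedi\'c and Olshevsky \cite{no} with the online model of Zhao et al.~\cite{zhao}, who treated doubly stochastic matrices. Later work \cite{liang23,liang26} describes the influence of a directed network more sharply, still by way of a consensus estimate. Our lower bound on the weights uses the comparison with a stationary vector found in \cite[Lemma 2]{liang23}.

Telescoping a squared distance is Zinkevich's analysis of online gradient descent \cite{zinkevich}. Summing such distances over the nodes is classical for doubly stochastic matrices \cite{nop,ram}, and a sum weighted by the Perron vector is used for a different directed method in \cite{mai}. For averaging dynamics, Touri and Nedi\'c \cite{touri} and Nedi\'c and Liu \cite{nl} showed that quadratic functions weighted by an absolute probability sequence do not increase. The monotonicity of \eqref{eq:potential} under communication is an instance of their principle. That averaging damps independent noise better than the spectral gap suggests is exploited in \cite{vogels,takezawa}.

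The closest work is that of Lin and Liu \cite{ll22,ll23}, who identified $\omega_t/n$ as the absolute probability sequence of push-sum. Their Lyapunov function is the squared distance of the weighted mean of the models to the optimum, so they still bound the consensus error separately. We take the weighted mean of the squared distances instead. Our contribution is the observation that the drift of this quantity controls the regret of \cite{he} directly, together with a one-round bound on its noise term.

\section{Problem Setting}

We work in the model of \cite{he}. In round $t$, node $i$ plays $\x_t^{(i)}$ and pays $f_{i,t}(\x_t^{(i)};\bxi_t^{(i)})$. The functions $f_{i,t}$ are the adversarial component of the loss. The samples $\bxi_t^{(i)}\sim D_{i,t}$, independent over $i$ and $t$, are the stochastic component. Let $F_{i,t}(\x):=\E f_{i,t}(\x;\bxi_t^{(i)})$, write $\nabla F_{i,t}(\x)=\E\nabla f_{i,t}(\x;\bxi_t^{(i)})$ for the mean gradient, and let $\x^*$ minimize $\sum_{i,t}F_{i,t}$. The regret is
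\[
\Reg:=\E\sum_{t=0}^{T-1}\sum_{i=1}^n\Big(f_{i,t}\big(\x_t^{(i)};\bxi_t^{(i)}\big)-f_{i,t}\big(\x^*;\bxi_t^{(i)}\big)\Big).
\]

\section{Online Push-Sum Algorithm}

\subsection{The Confusion Matrix}

Node $i$ sends a fraction $W_{ij}\ge0$ of what it holds to node $j$, and $\sum_jW_{ij}=1$. The communication graph has an edge $(i,j)$ whenever $W_{ij}>0$. We measure how much the rows of $\W$ differ by
\[
\varepsilon:=\max_{i,j,k}|W_{ij}-W_{kj}|\in[0,1].
\]
No smallness of $\varepsilon$ is assumed. Centralized averaging, $W_{ij}\equiv1/n$, has $\varepsilon=0$.

\subsection{Algorithm Description}

OPS starts from $\x_0^{(i)}=\z_0^{(i)}=\mathbf 0$ and $\omega_0^{(i)}=1$. With step size $\gamma>0$ and gradients $\g_t^{(i)}:=\nabla f_{i,t}(\x_t^{(i)};\bxi_t^{(i)})$, it sets
\begin{equation}\label{eq:ops}
\z_{t+1}^{(j)}=\sum_iW_{ij}\big(\z_t^{(i)}-\gamma\g_t^{(i)}\big),\qquad
\omega_{t+1}^{(j)}=\sum_iW_{ij}\omega_t^{(i)},\qquad
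\x_{t+1}^{(j)}=\frac{\z_{t+1}^{(j)}}{\omega_{t+1}^{(j)}}.
\end{equation}
The weights are deterministic, and $\sum_i\omega_t^{(i)}=n$ because the rows of $\W$ sum to one.

\subsection{Regret Analysis}

\begin{assumption}\label{as}
(1) $\W$ is row stochastic and its graph is strongly connected. (2) Each $f_{i,t}(\cdot\,;\bxi)$ is convex. There are $R,G>0$ and $\sigma\ge0$ such that (3) $\|\x^*\|\le R$ and, for all $i,t,\x$, (4) $\|\nabla F_{i,t}(\x)\|\le G$ and (5) $\E\|\nabla f_{i,t}(\x;\bxi_t^{(i)})-\nabla F_{i,t}(\x)\|^2\le\sigma^2$.
\end{assumption}

These are the hypotheses of \cite{he}, except that (3) replaces the stronger requirement of a domain of diameter at most $R$. (That requirement is printed as $\|\x-\mathbf y\|^2\le R$, but is used with $R^2$.)

Throughout, $\delta>0$ is any lower bound on all the weights $\omega_t^{(i)}$. It is called $\delta_{\min}$ in \cite{he}, and Lemma~\ref{lem:weights} shows that it exists. The constants of \cite{he} are
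\begin{equation}\label{eq:constants}
C_2=\frac{2Cq}{\delta(1-q)},\qquad C_1=1+4C_2,\qquad\text{with } C=4,\quad q=1-n^{-n}.
\end{equation}
They satisfy
\begin{equation}\label{eq:compare}
C_1\ge1/\delta,\qquad C_2\ge\varepsilon/\delta.
\end{equation}
Indeed, for $n\ge2$ we have $q\ge3/4$, so $C_1\ge C_2\ge24/\delta$. For $n=1$ we have $\varepsilon=0$ and take $\delta=1$, as in \cite{he}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Let $C_1,C_2$ be given by \eqref{eq:constants} or, more generally, be any numbers with $C_1>0$ and $C_2\ge\varepsilon/\delta$. With the step size
\begin{equation}\label{eq:gamma}
\gamma=\frac{\sqrt nR}{\sigma\sqrt{(1+nC_2)T}+G\sqrt{nC_1T}},
\end{equation}
OPS satisfies
\begin{equation}\label{eq:main}
\Reg\le K\,nGR\sqrt T+\sigma R\sqrt{1+nC_2}\,\sqrt{nT},
\qquad K:=\frac{\sqrt{C_1}}2\Big(1+\frac1{\delta C_1}\Big).
\end{equation}
In particular, \eqref{eq:target} holds. For the constants \eqref{eq:constants}, $K\le\sqrt{C_1}$.
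\end{theorem}

The proof is in Appendix~\ref{app:proof}. The step size printed in \cite{he} lacks the first $T$ in \eqref{eq:gamma}. Appendix~\ref{app:step} shows that the printed choice gives \eqref{eq:main} up to a factor $1+\sigma/G$, and that without this factor the statement is false.

The theorem also allows sharper values of $C$ and $q$. If $|W_{ij}-\psi_j|\le Cq$ for some vector $\psi$ and some $q\in[0,1)$, then $\varepsilon\le2Cq$, so the formula for $C_2$ in \eqref{eq:constants} still gives $C_2\ge\varepsilon/\delta$. For $W_{ij}\equiv1/n$ we may take $q=0$ and $\delta=1$, and \eqref{eq:main} becomes the centralized rate $nGR\sqrt T+\sigma R\sqrt{nT}$.

At the other extreme, a directed cycle without self-loops satisfies Assumption~\ref{as}(1), but the powers of its matrix do not converge. The mixing lemma used in \cite{he} fails there, while Theorem~\ref{thm:main} applies. Agreement of the local models \cite[Theorem 3]{he} is a separate statement that does require mixing. We neither use nor reprove it.

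\section{Conclusions}

Once squared distances are weighted by the push-sum weights, the regret bound for OPS follows from the usual analysis of online gradient descent. The network enters only through a lower bound on the weights and through the noise that survives one round of averaging. Its long-run mixing rate is not needed.

\newpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\paragraph{Notations:} Within a fixed round $t$ we write $\x_i,\z_i,\omega_i,\g_i$ for the variables of node $i$, and a superscript $+$ marks round $t+1$. We also put
\begin{itemize}
\item $\h_i:=\nabla F_{i,t}(\x_i)=\E_t\,\g_i$;
\item $\bv_i:=\z_i-\omega_i\x^*=\omega_i(\x_i-\x^*)$, so that $\Phi_t=\sum_i\|\bv_i\|^2/\omega_i$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first bound the regret for an arbitrary step size, then substitute \eqref{eq:gamma}, and finally show that $\delta$ exists.

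\begin{theorem}\label{thm:key}
Under Assumption~\ref{as}, for every $\gamma>0$,
\begin{equation}\label{eq:key}
\Reg\le\frac{nR^2}{2\gamma}+\frac{\gamma TB}{2},
\qquad\text{where } B:=\frac{nG^2}{\delta}+\Big(1+\frac{n\varepsilon}{\delta}\Big)\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:ops}, $\bv_j^+=\sum_iW_{ij}(\bv_i-\gamma\g_i)$. Given the past, the $\g_i$ are independent, with means $\h_i$ and variances at most $\sigma^2$. Hence
\begin{equation}\label{eq:split}
\E_t\|\bv_j^+\|^2\le\Big\|\sum_iW_{ij}(\bv_i-\gamma\h_i)\Big\|^2+\gamma^2\sigma^2\sum_iW_{ij}^2 .
\end{equation}
For the first term, Cauchy--Schwarz and $\sum_iW_{ij}\omega_i=\omega_j^+$ give
\[
\Big\|\sum_iW_{ij}(\bv_i-\gamma\h_i)\Big\|^2\le\omega_j^+\sum_iW_{ij}\frac{\|\bv_i-\gamma\h_i\|^2}{\omega_i}.
\]
For the second, $\omega_j^+/n=\sum_k(\omega_k/n)W_{kj}$ is a convex combination of the entries of column $j$, so
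\[
W_{ij}\le\frac{\omega_j^+}{n}+\varepsilon\le\omega_j^+\Big(\frac1n+\frac\varepsilon\delta\Big).
\]
We apply this to one factor of $W_{ij}^2$ and divide \eqref{eq:split} by $\omega_j^+$:
\[
\frac{\E_t\|\bv_j^+\|^2}{\omega_j^+}\le\sum_iW_{ij}\bigg[\frac{\|\bv_i-\gamma\h_i\|^2}{\omega_i}+\gamma^2\sigma^2\Big(\frac1n+\frac\varepsilon\delta\Big)\bigg].
\]
Summing over $j$ removes the matrix, since $\sum_jW_{ij}=1$. We expand the square and use $\bv_i/\omega_i=\x_i-\x^*$ and $\|\h_i\|^2/\omega_i\le G^2/\delta$ to get
\[
\E_t\Phi_{t+1}\le\Phi_t-2\gamma\sum_i\langle\h_i,\x_i-\x^*\rangle+\gamma^2B .
\]
By convexity, $\langle\h_i,\x_i-\x^*\rangle\ge\E_t\big[f_{i,t}(\x_i;\bxi_t^{(i)})-f_{i,t}(\x^*;\bxi_t^{(i)})\big]$. Taking expectations and summing over $t$ yields
\[
2\gamma\Reg\le\Phi_0-\E\Phi_T+\gamma^2TB\le nR^2+\gamma^2TB. \qedhere
\]
\end{proof}

For the constants \eqref{eq:constants}, inequalities \eqref{eq:compare} and \eqref{eq:key} give
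\[
\Reg\le\tfrac12\gamma TnC_1G^2+\tfrac12\gamma T(1+nC_2)\sigma^2+\frac{nR^2}{2\gamma}.
\]
This is \cite[Theorem 4]{he} with its first two terms halved.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a:=G\sqrt{nC_1T}$ and $b:=\sigma\sqrt{(1+nC_2)T}$. Then $\gamma=\sqrt nR/(a+b)$ and $TB\le a^2/(\delta C_1)+b^2$. So the right side of \eqref{eq:key} is at most
\[
\frac{\sqrt nR}{2}(a+b)+\frac{\sqrt nR}{2}\Big(\frac{a}{\delta C_1}+b\Big),
\]
which equals the bound in \eqref{eq:main}. The last claim follows from \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $w$ be the smallest positive entry of $\W$. Under Assumption~\ref{as}(1), $\omega_t^{(i)}\ge w^{n-1}$ for all $i$ and all $t\ge0$.
\end{lemma}

\begin{proof}
Take a nonzero vector $\pi\ge0$ with $\W^\top\pi=\pi$, for instance a limit point of the averages $\frac1m\sum_{t<m}\omega_t$. Scale it so that its largest entry is $\pi_k=1$. Along each edge $(i,j)$ we have $\pi_j\ge W_{ij}\pi_i\ge w\pi_i$. Every node is reached from $k$ in at most $n-1$ steps, so all entries of $\pi$ are at least $w^{n-1}$. Finally, $\omega_0\ge\pi$ entrywise, and multiplication by $\W^\top$ preserves this inequality. Thus $\omega_t\ge\pi$ for all $t$.
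\end{proof}

This completes the proof. When each node splits equally among its out-neighbors, $w\ge1/n$, so the lemma recovers the bound $\delta_{\min}\ge n^{-n}$ quoted in \cite{he}.

\paragraph{Remark.} If $\W$ is doubly stochastic, all weights equal $1$ and the last term of \eqref{eq:split} sums to exactly $\gamma^2\sigma^2\|\W\|_F^2$. Then \eqref{eq:key} holds with $B=nG^2+\|\W\|_F^2\sigma^2$, whatever the spectral gap.

\section{The Step Size as Originally Printed}\label{app:step}

This section is not needed for Theorem~\ref{thm:main}. Take the constants \eqref{eq:constants}, and let $a,b$ be as above. The step size printed in \cite{he} is
\[
\gamma_0=\frac{\sqrt nR}{\sigma\sqrt{1+nC_2}+G\sqrt{nC_1T}}=\frac{\sqrt nR}{a+b/\sqrt T}.
\]

\paragraph{Upper bound.} Since $1+nC_2\le nC_1$, we have $b/a\le\sigma/G$. With $\gamma$ as in \eqref{eq:gamma}, it follows that $\gamma\le\gamma_0\le(1+\sigma/G)\gamma$. Replacing $\gamma$ by $\gamma_0$ therefore multiplies the right side of \eqref{eq:key} by at most $1+\sigma/G$. So \eqref{eq:main} holds for $\gamma_0$ with this extra factor, and \eqref{eq:target} holds as printed whenever $\sigma/G$ is bounded.

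\paragraph{The factor cannot be dropped.} Let $n=1$, so that $C_1=1$ and $C_2=0$. Let $T\ge16$, $R=\sigma=1$ and $G=T^{-1/4}$. Then $\gamma_0=1/(1+T^{1/4})\in[G/2,G]$. On the ball $\|\x\|\le1/2$ in $\mathbb R^T$, with orthonormal basis $\e_0,\dots,\e_{T-1}$, take
\[
f_t(\x;\xi)=G\|\x\|^2+\xi\langle\e_t,\x\rangle,\qquad \xi=\pm\tfrac12\text{ with equal probability}.
\]
The ball has diameter $1$, Assumption~\ref{as} holds on it, and $\x^*=\mathbf 0$. The update is $\x_{t+1}=\rho\x_t-\gamma_0\xi_t\e_t$, where $\rho:=1-2\gamma_0G\in[0,1-T^{-1/2}]$. Since $\x_t\perp\e_t$, we have $\|\x_{t+1}\|^2=\rho^2\|\x_t\|^2+\gamma_0^2/4$, and hence
\[
\|\x_t\|^2=\frac{\gamma_0}{16G(1-\gamma_0G)}\big(1-\rho^{2t}\big).
\]
The prefactor lies in $[1/32,1/12]$, so the iterates never leave the ball. For $t\ge\sqrt T$ we have $\rho^{2t}\le e^{-2}$, so $\|\x_t\|^2\ge1/64$. There are at least $T/2$ such rounds, which gives
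\[
\Reg=G\sum_{t<T}\|\x_t\|^2\ge\frac{T^{3/4}}{128}.
\]
Here \eqref{eq:target} would give $\mathcal O(\sqrt T)$. The gap is of order $T^{1/4}=\sigma/G$, which matches the upper bound.

\end{document}
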